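# Which Worst Cases Survive Reweighting? Exact Covariance Contact for Exchangeable Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Volume-sampled least squares has a sharp covariance ceiling, and the directions that attain it are known. That theory covers unweighted subsets of strict-interior size on designs without rank-critical rows. We remove all three restrictions. For every exchangeable law of nonnegative row weights, tilted by the Gram determinant, we find the sharp ceiling and the full contact space on every full-rank design. The ceiling is the expected contrast between two weights, and ordinary volume sampling minimizes it at each expected label budget. When unequal weights affect the fit, the contact space collapses to at most one line, carried by a duplicated row. The deficit is then comparable to an explicit sandwich operator, with constants that are optimal up to absolute factors for every law. For ordinary sampling, we also find the best leave-one-out comparison factor that depends only on the residual dimension and the number of omitted rows.

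## 1 Introduction

Ordinary volume sampling keeps $s$ of the $m$ rows of a $d$-column design, with probability proportional to their Gram determinant. The resulting least-squares fit is unbiased. Its whitened covariance is at most $(m-s)/(m-d)$ times the full-data loss. Anonymous (2026, Theorem 3) determines the *contact space* on which this ceiling is attained, provided that $d<s<m$ and that no single row is needed for full rank.

Many related samplers use weights other than zero and one. Sampling with replacement counts multiplicities, and the Bayesian bootstrap uses continuous weights. A determinant tilt makes all of these fits unbiased. The existing ceiling argument does not carry over, because it uses the fact that a selected Gram matrix lies below the full one. What is the ceiling for a general weight law, and which directions still reach it?

Our contributions are:

(i) **A sharp ceiling for every exchangeable law.** One explicit expectation gives the ceiling in every dimension (Theorem 1).

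(ii) **Complete contact geometry.** We determine the contact space for every such law and every design. There are three regimes. The earlier theorem is the fixed-size, no-coloop case of one of them (Theorem 4).

(iii) **Two-sided deficit bounds.** For unequal weights, we compare the deficit with a sandwich operator and with the squared distance to contact (Theorem 6). For ordinary sampling, we sharpen the leave-one-out comparison (Theorem 7).

**Relation to prior work.** The closest results are Theorems 1–6 of Anonymous (2026); see also Rhee et al. (2026). Rhee (2026) treats ridge fits on unweighted subsets. Unbiasedness is not new. Determinant-weighted resampling appears in Wu (1986), and unbiased volume samplers are developed by Dereziński & Warmuth (2018) and Dereziński et al. (2018; 2019). Dereziński & Warmuth (2018) also give the covariance at $s=d$ in general position.

Our multiplier $(t-t')/(t+t')$ and the accompanying projection step are borrowed from the symmetric logarithmic derivative of quantum estimation (Braunstein & Caves, 1994; Carollo et al., 2018). The new steps are to average this certificate exactly over exchangeable weights and to bound its remainder from below.

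## 2 Setting and the ceiling for every weight law

Fix $X\in\mathbb R^{m\times d}$ of full column rank, with $m>d\ge1$, and fix $y\in\mathbb R^m$. Let $G=X^\top X$, let $w^*$ be the full least-squares fit, and let $L^*=\|y-Xw^*\|^2$. If $L^*=0$, every fit below equals $w^*$, so assume $L^*>0$. Put

$$A=XG^{-1/2},\qquad z=(y-Xw^*)/\sqrt{L^*},\qquad P=I_m-AA^\top,\qquad n=m-d.$$

Write $a_i^\top$ for the rows of $A$, and set $\ell_i=\|a_i\|^2$ and $c_i=1-\ell_i$. Since $Pz=z$, we have $z_i^2\le c_i$. A *coloop* is a row with $c_i=0$. Coordinate vectors are denoted $e_i$.

A *weight law* is an exchangeable law $\mathbb P$ of $\omega\in[0,\infty)^m$ with $0<Z:=\mathbb E[\omega_1\cdots\omega_d]<\infty$. With $\Omega=\operatorname{diag}\omega$, the sampler and fit are

$$d\mathbb P_X=\frac{\det(X^\top\Omega X)}{Z\det G}\,d\mathbb P,\qquad w_\omega=(X^\top\Omega X)^{-1}X^\top\Omega y .$$

The indicator of a uniform $s$-subset gives ordinary volume sampling.

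For a $d$-set $U$, let $\omega_U=\prod_{i\in U}\omega_i$ and $d\mathbb P_U=\omega_U\,d\mathbb P/Z$. Cauchy–Binet gives

$$\mathbb P_X=\sum_{|U|=d}\det(A_U)^2\,\mathbb P_U. \tag{1}$$

Thus one draws a volume basis $U$ and then draws weights from $\mathbb P_U$. The whitened covariance is

$$\overline M=G^{1/2}\,\mathbb E_X[(w_\omega-w^*)(w_\omega-w^*)^\top]\,G^{1/2}.$$

### 2.1 A ceiling that is sharp for each law

Let $\tau(t,t')=(t-t')/(t+t')$, with $\tau(0,0)=0$. Write $\mathbb P_*=\mathbb P_{\{1,\dots,d\}}$ and $\tau_*=\tau(\omega_1,\omega_{d+1})$. Define

$$\alpha=\mathbb E_*\tau_*=\mathbb E_*\tau_*^2,\qquad \gamma=\mathbb E_*[\tau_*^2(1-\tau_*^2)]. \tag{2}$$

Appendix A.1 shows that the two expressions for $\alpha$ agree.

**Theorem 1 (Exchangeable covariance ceiling).** *For every weight law, design and response,*

$$\boxed{\ \mathbb E_Xw_\omega=w^*,\qquad \overline M\preceq\alpha L^*I_d.\ } \tag{3}$$

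*For every weight law, some design and response satisfy $\lambda_{\max}(\overline M)=\alpha L^*$.*

The proof is in Appendix B. We call $\Delta=\alpha I_d-\overline M/L^*$ the *deficit* and $\ker\Delta$ the *contact space*.

### 2.2 Can unequal weights lower the ceiling?

Call a law *graded* if $\gamma>0$ and *flat* if $\gamma=0$. Since $\tau_*>-1$ almost surely, flatness means $\tau_*\in\{0,1\}$. Equivalently, almost surely under $\mathbb P_*$, either exactly $d$ weights are nonzero or all nonzero weights agree. In both cases $w_\omega$ is the unweighted fit on the support. By (1), a flat sampler is ordinary volume sampling with a random size whose law does not depend on $X$.

**Corollary 2 (Optimality of ordinary sampling).** *Let $\bar s$ be the expected number of nonzero weights under $\mathbb P_X$. Then $\alpha\ge(m-\bar s)/(m-d)$, with equality exactly for flat laws.*

Indeed, (1) gives $m-\bar s=n\,\mathbb P_*(\tau_*=1)$, and $\tau_*^2\ge\mathbf 1\{\tau_*=1\}$.

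## 3 Basis exchange

Fix a unit vector $v$ and put $u=Av$. Let $\chi_{ij}=\ell_i\ell_j+c_ic_j-2P_{ij}^2$. For $i\ne j$, this is the probability that a volume basis contains both or neither of $i,j$. Define three nonnegative quantities:

$$T_1=\sum_iz_i^2(\ell_i-u_i^2),\qquad T_2=\sum_iu_i^2(c_i-z_i^2),\qquad T_3=\sum_{i<j}(z_iu_j-u_iz_j)^2\chi_{ij}.$$

For a function $f$ of two weights, write

$$f_{11}=f(\omega_1,\omega_{d+1}),\quad f_{21}=f(\omega_d,\omega_{d+1}),\quad f_{12}=f(\omega_1,\omega_m),\quad f_{22}=f(\omega_d,\omega_m).$$

Some of these coincide when $d=1$ or $n=1$. For bounded $f,g$, set

$$\begin{aligned}
\kappa_0(f,g)&=\mathbb E_*f_{11}g_{22},\\
\kappa_1(f,g)&=\tfrac12\mathbb E_*(f_{11}-f_{21})(g_{12}-g_{22}),\\
\kappa_2(f,g)&=\tfrac12\mathbb E_*(f_{11}-f_{12})(g_{21}-g_{22}),\\
\kappa_3(f,g)&=\tfrac14\mathbb E_*(f_{11}-f_{12}-f_{21}+f_{22})(g_{11}-g_{12}-g_{21}+g_{22}).
\end{aligned} \tag{4}$$

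Abbreviate $\kappa_t=\kappa_t(\tau,\tau)$. Monotonicity of $\tau$ in each argument gives $\kappa_1,\kappa_2\ge0$. The coefficient $\kappa_3$ is nonnegative because it is a mean square.

**Theorem 3 (Exchange contraction).** *For every weight law, design and unit vector $v$,*

$$v^\top\Delta v\ \ge\ \kappa_1T_1+\kappa_2T_2+\kappa_3T_3. \tag{5}$$

Appendix B gives the exact remainder. For ordinary sampling at an interior size, $\kappa_1=\kappa_3=0$ and $\kappa_2=(m-s)(s-d)/[n(n-1)]$. In that case (5) is the linear bound of Anonymous (2026, Theorem 2).

## 4 Exact contact geometry

Define

$$\Sigma_A(z)=I_d-2\sum_iz_i^2a_ia_i^\top .$$

The sum is the sandwich matrix of White (1980) in whitened, unit-loss coordinates.

Call a hyperplane $\mathcal H\subset\mathbb R^d$ *inconsistent* if it is spanned by rows of $A$ and the equations $a_i^\top\theta=z_i$, over all rows $a_i\in\mathcal H$, have no common solution. An empty span is $\{0\}$.

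**Theorem 4 (Contact kernel for every law).** *Let $\alpha>0$. For every design, with or without coloops, the following hold.*

*(a) If the law is graded, then*

$$\boxed{\ \ker\Delta=\ker\Sigma_A(z).\ }$$

*(b) If the law is flat and some size $d<s<m$ has positive probability, then*

$$\ker\Delta=\{v:\ a_i^\top v=0\text{ unless }z_i^2=c_i>0\}.$$

*(c) If the law is flat with sizes in $\{d,m\}$, then $\ker\Delta$ is the intersection of all inconsistent hyperplanes. It is $\mathbb R^d$ if there are none.*

If $\alpha=0$, then $\Delta=0$. Otherwise the contact space depends on the law only through its regime. Appendix D proves the theorem and the following corollary.

### 4.1 Whole-query and spectral attainment

Call rows $i\ne j$ *critical twins* if $a_i=\varepsilon a_j$ for a sign $\varepsilon$ and deleting both lowers the rank.

**Corollary 5 (Twin-row criterion).** *For a graded law, the contact space is nonzero exactly when $z=\pm(e_i-\varepsilon e_j)/\sqrt2$ for critical twins $i,j$. It is then the line $\mathbb Ra_i$. A nonzero query metric $\Xi\succeq0$ satisfies $\operatorname{tr}(\Xi\overline M)=\alpha L^*\operatorname{tr}\Xi$ exactly when this holds and $\operatorname{range}\Xi=\mathbb Ra_i$.*

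Under ordinary sampling, contact spaces can have any dimension up to $d$. Under a graded law, no query of rank two or more attains the ceiling.

## 5 Quantitative contact geometry

### 5.1 Comparison with the sandwich operator

Call an orthonormal pair $(u',z')$ in $\mathbb R^m$ *balanced* if both vectors are supported on the same two coordinates, with entries $\pm1/\sqrt2$ there. For a unit vector $v$, let $\rho(v)^2$ be the minimum of $\|Av-u'\|^2+\|z-z'\|^2$ over balanced pairs.

**Theorem 6 (Two-sided deficit comparison).** *For every weight law and design,*

$$\boxed{\ \frac{\gamma}{40}\,\Sigma_A(z)\preceq\Delta\preceq8\alpha\,\Sigma_A(z).\ } \tag{6}$$

*For each law, no design-independent lower coefficient exceeds $\gamma$, and no such upper coefficient is below $\alpha$. Moreover, every unit vector $v$ satisfies*

$$\frac{\gamma}{160}\,\rho(v)^2\le v^\top\Delta v\le16\alpha\,\rho(v)^2. \tag{7}$$

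The bounds are global and involve no conditioning parameter of the design. We have not optimized the absolute factors. The proof is in Appendix C.

### 5.2 The leave-one-out factor for ordinary sampling

Suppose there are no coloops and $d<s<m$. Put $k=m-s$ and

$$D_{\rm LOO}=\sum_i(1-z_i^2/c_i)\,a_ia_i^\top .$$

For ordinary size-$s$ sampling, Anonymous (2026, Theorem 6) proves $b_sD_{\rm LOO}\preceq\Delta/\alpha\preceq D_{\rm LOO}$, with $b_s=(n-k)/[k(n-1)]$.

**Theorem 7 (Sharp leave-one-out factor).** *In this setting,*

$$\Delta/\alpha\succeq b_s^*D_{\rm LOO},\qquad b_s^*=\frac{n(n-k)}{(n-1)(n+k-1)}. \tag{8}$$

*The factor is best possible at every interior size whenever $m\le2d+1$. In particular, no larger function of $(n,k)$ is valid.*

The proof is in Appendix E. We do not determine the best factor at a fixed $d$ with $m>2d+1$.

## 6 Explicit ceilings

The table evaluates (3) for several laws. Appendix F gives the calculations.

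| Weights before tilting | Sharp ceiling $\alpha$ | Regime |
|---|---|---|
| Uniform $s$-subset | $\dfrac{m-s}{m-d}$ | flat |
| Counts of $s\ge d$ uniform draws | $\dfrac{m\,[1-(1-2/m)^{s-d+1}]}{2(s-d+1)}$ | graded iff $s\ge d+2$ |
| Independent Poisson, mean $\lambda$ | $\dfrac{1-e^{-2\lambda}}{2\lambda}$ | graded |
| Independent gamma, shape $a$ | $\dfrac1{2a+1}$ | graded |

Shape $a=1$ gives the determinant-tilted version of the Bayesian bootstrap (Rubin, 1981). Its ceiling is $1/3$ in every dimension.

The result also extends to a sampler that is not exchangeable. In *$q$-rescaled volume sampling* (Dereziński et al., 2018), the untilted weights are $N_i/q_i$. Here $N$ counts $s\ge d$ independent draws from a positive probability vector $q$.

**Corollary 8 (Rescaled volume sampling).** *With $q_0=\min_iq_i$, this sampler satisfies*

$$\overline M\preceq\frac{1-(1-2q_0)^{s-d+1}}{2q_0(s-d+1)}\,L^*I_d .$$

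*For any fixed $q$ whose minimum occurs at least twice, some design and response attain the coefficient.*

**Conclusion.** Every exchangeable weight law has an explicit sharp covariance ceiling. Its contact space falls into one of three regimes. Among the worst cases of ordinary volume sampling, only critical twins survive graded weights, and the sandwich operator measures the gap from them.

## A Exchange identities

Throughout the proofs, $v$ is a unit vector, $u=Av$, and

$$x_i=u_iz_i,\qquad \sigma=v^\top\Sigma_A(z)v=1-2\sum_ix_i^2,\qquad H=zu^\top-uz^\top .$$

The vectors $u,z$ are orthonormal. Hence $\sum_jH_{ij}^2=u_i^2+z_i^2$ and $\sum_{i<j}H_{ij}^2=1$.

### A.1 Weight symmetry and basis expansion

The function $t(1-\tau(t,t'))=2tt'/(t+t')$ is symmetric. Exchanging $\omega_1$ and $\omega_{d+1}$ therefore gives

$$\mathbb E_*[(1-\tau_*)h(\tau_*)]=0\qquad\text{for bounded odd }h. \tag{9}$$

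Thus $\mathbb E_*\tau_*=\mathbb E_*\tau_*^2$ and $\mathbb E_*\tau_*^3=\mathbb E_*\tau_*^4$. Set $\eta=\tau(1-\tau)$. Then $t\,\eta(t,t')$ is antisymmetric, and

$$\mathbb E_*\tau_{11}\eta_{11}=\mathbb E_*\eta_{11}^2=\gamma .$$

For a $d$-set $U$, put $\psi_U=\det A_U$ and $\psi'_U=v^\top\operatorname{adj}(A_U)z_U$. These are the maximal minors of $A$ and of $A+(z-u)v^\top$. Both matrices have orthonormal columns, so $\sum_U\psi_U^2=\sum_U\psi_U'^2=1$.

Let $K_\omega=A^\top\Omega A$ and $\delta_\omega=K_\omega^{-1}A^\top\Omega z$. This equals $G^{1/2}(w_\omega-w^*)/\sqrt{L^*}$. Set $\delta_\omega=0$ when $K_\omega$ is singular. Apply Cauchy–Binet to $\det(A^\top\Omega(A+tzv^\top))$ and compare coefficients of $t$:

$$\sum_U\omega_U\psi_U^2=\det K_\omega,\qquad \sum_U\omega_U\psi_U\psi'_U=\det(K_\omega)\,v^\top\delta_\omega . \tag{10}$$

If $K_\omega$ is singular, every $\omega_U\psi_U$ vanishes, so (10) still holds. For bounded $\phi(\omega)$ it follows that

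$$\mathbb E_X[\phi\,v^\top\delta_\omega]=\sum_U\psi_U\psi'_U\,\mathbb E_U\phi . \tag{11}$$

Taking $\omega=\mathbf 1$ and $\omega=\mathbf 1+e_i$ in (10) gives

$$\sum_U\psi_U\psi_U'=0,\qquad\sum_{U\ni i}\psi_U\psi'_U=x_i. \tag{12}$$

### A.2 Exchange vectors

For $i\in U$ and $j\notin U$, let $\psi_{U:i\to j}$ be the determinant of $A_U$ with row $a_i^\top$ replaced in place by $a_j^\top$. For bounded $f$ and an $m\times m$ matrix $C$ with zero diagonal, define

$$\Phi[f,C]_U=\sum_{i\in U,\ j\notin U}f(\omega_i,\omega_j)\,C_{ij}\,\psi_{U:i\to j}.$$

Let $p_i^\top$ be row $i$ of $CA$. Linearity of the determinant gives

$$\sum_{j\notin U}C_{ij}\psi_{U:i\to j}=\det\big(A_U\text{ with }a_i^\top\text{ replaced by }p_i^\top\big). \tag{13}$$

Since $HA=zv^\top$, summing (13) over $i\in U$ gives $\Phi[1,H]=\psi'$.

**Lemma 9 (Exchange).** *For every $\omega$ and every symmetric $C$ with zero diagonal,*

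$$\sum_U\omega_U\psi_U\Phi[\tau,H]_U=\det(K_\omega)\,v^\top\delta_\omega,\qquad \sum_U\omega_U\psi_U\Phi[\eta,C]_U=0 .$$

*Proof.* Pair $(U,i,j)$ with $(U',j,i)$, where $U'=U-i+j$. We have $\psi_U\psi_{U:i\to j}=\psi_{U'}\psi_{U':j\to i}$. The pair's contribution to $\sum_U\omega_U\psi_U\Phi[f,C]_U$ is

$$\omega_{U\cap U'}\,\psi_U\psi_{U:i\to j}\,\big[\omega_if(\omega_i,\omega_j)C_{ij}+\omega_jf(\omega_j,\omega_i)C_{ji}\big].$$

For $C=H$, the bracket equals $(\omega_i-\omega_j)H_{ij}$ for both $f=1$ and $f=\tau$. Now use (10). For $f=\eta$ and symmetric $C$, the bracket is zero. ∎

### A.3 Four quadratic sums

For matrices $C,C'$ with zero diagonal, put

$$F_0(C,C')=\sum_U\ \sum_{i,i'\in U}\ \sum_{j,j'\notin U}C_{ij}C'_{i'j'}\,\psi_{U:i\to j}\,\psi_{U:i'\to j'} .$$

Let $F_1$, $F_2$ and $F_3$ be this sum restricted to $i=i'$, to $j=j'$, and to both, respectively.

For random families indexed by $U$, write $\langle\Phi,\Psi\rangle_\omega=\sum_U\mathbb E_U[\Phi_U\Psi_U]$. The law $\mathbb P_U$ is invariant under permutations within $U$ and within its complement. Expanding (4) therefore gives

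$$\mathbb E_U[f(\omega_i,\omega_j)g(\omega_{i'},\omega_{j'})]=\kappa_0(f,g)+\kappa_1(f,g)\mathbf 1_{i=i'}+\kappa_2(f,g)\mathbf 1_{j=j'}+\kappa_3(f,g)\mathbf 1_{i=i',\,j=j'}$$

for $i,i'\in U$ and $j,j'\notin U$. This includes the cases $d=1$ and $n=1$. Consequently

$$\langle\Phi[f,C],\Phi[g,C']\rangle_\omega=\sum_{t=0}^3\kappa_t(f,g)F_t(C,C'),\qquad\sum_{t=0}^3\kappa_t(f,g)=\mathbb E_*f_{11}g_{11}. \tag{14}$$

**Lemma 10 (Evaluation of the sums).** *Let $p_i^\top$ be the rows of $CA$ and $r_j$ the columns of $PC$. Define $p_i',r_j'$ from $C'$ in the same way. With $U$ a volume basis,*

$$\begin{aligned}
F_0(H,C)&=z^\top Cu,\\
F_1(C,C')&=\sum_ip_i^\top(c_iI_d+a_ia_i^\top)p_i',\\
F_2(C,C')&=\sum_j\big[\ell_j\,r_j^\top r_j'+(r_j)_j(r_j')_j\big],\\
F_3(C,C')&=\sum_{i\ne j}C_{ij}C'_{ij}\Pr(j\in U,\ i\notin U).
\end{aligned}$$

*Proof.* By (13) and Cauchy–Binet, $F_0(H,C)$ is the coefficient of $tt'$ in

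$$\det\big((A+t'zv^\top)^\top(A+tCA)\big)=\det\big(I_d+tA^\top CA+tt'\,vz^\top CA\big).$$

This coefficient is $z^\top Cu$.

For $F_1$, fix $i$, use (13), and sum over the $(d-1)$-sets $U-i$. Cauchy–Binet gives $p_i^\top\operatorname{adj}(I_d-a_ia_i^\top)p_i'$. The adjugate equals $c_iI_d+a_ia_i^\top$.

For $F_2$, fix $j$. Since $C_{jj}=0$, the sum $\sum_{i\in U}C_{ij}\psi_{U:i\to j}$ is the minor of $[A\ \ Ce_j]$ on rows $U+j$, up to a sign that does not depend on $C$. Column operations replace $Ce_j$ by $r_j$. Over all $(d+1)$-sets, the products of the two minors sum to $r_j^\top r_j'$. Over the sets avoiding $j$, they sum to $c_jr_j^\top r'_j-(r_j)_j(r'_j)_j$. Subtracting gives the formula.

For $F_3$, use $\psi_{U:i\to j}^2=\psi_{U-i+j}^2$. ∎

For $C=H$ we have $p_i=z_iv$ and $r_j=u_jz$. Hence

$$F_0(H,H)=1,\qquad F_t(H,H)=1-T_t\quad(t=1,2,3). \tag{15}$$

## B The ceiling and its attainment

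*Proof of Theorems 1 and 3.* Equations (11) and (12), with $\phi=1$, give unbiasedness. Define

$$\mathcal R_U=\Phi[\tau,H]_U-(v^\top\delta_\omega)\,\psi_U .$$

By Lemma 9, $\sum_U\omega_U\psi_U\mathcal R_U=0$ for every $\omega$. Apply Pythagoras for each $\omega$ and integrate:

$$\|\Phi[\tau,H]\|_\omega^2=v^\top\overline Mv/L^*+\|\mathcal R\|_\omega^2 .$$

By (14) and (15), the left side equals $\alpha-\Delta_0$, where $\Delta_0=\kappa_1T_1+\kappa_2T_2+\kappa_3T_3$. Therefore

$$v^\top\Delta v=\Delta_0+\|\mathcal R\|_\omega^2 . \tag{16}$$

This proves (5) and (3).

For attainment, let $0\le\epsilon<1$ and put

$$u=\sqrt{\tfrac{1+\epsilon}2}\,e_1+\sqrt{\tfrac{1-\epsilon}2}\,e_2,\qquad z=\sqrt{\tfrac{1-\epsilon}2}\,e_1-\sqrt{\tfrac{1+\epsilon}2}\,e_2 .$$

Take $u$ as the first column of $A$, and complete it by $d-1$ orthonormal columns supported on the other rows. With $t=\tau(\omega_1,\omega_2)$, the error is $v^\top\delta_\omega=\sqrt{1-\epsilon^2}\,t/(1+\epsilon t)$.

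Every basis contains exactly one of rows $1,2$, and $x_1=-x_2=\sqrt{1-\epsilon^2}/2$. Use this bounded error as $\phi$ in (11), and then apply (12) and (9):

$$\frac{v^\top\overline Mv}{L^*}=\mathbb E_*\frac{(1-\epsilon^2)\tau_*}{1-\epsilon^2\tau_*^2}=\mathbb E_*\frac{(1-\epsilon^2)\tau_*^2}{1-\epsilon^2\tau_*^2}.$$

Thus

$$\sigma=\epsilon^2,\qquad v^\top\Delta v=\epsilon^2\,\mathbb E_*\frac{\tau_*^2(1-\tau_*^2)}{1-\epsilon^2\tau_*^2}. \tag{17}$$

At $\epsilon=0$ the ceiling is attained. ∎

## C The sandwich comparison

### C.1 Upper bound

Choose $i\ne j$ with $x_i$ largest and $x_j$ smallest, and put $h=x_i-x_j$. Since $\sum_lx_l=0$ and $\sum_l|x_l|\le1$, the positive and negative parts of $x$ each have mass at most $1/2$. Hence

$$1-\sigma=2\sum_lx_l^2\le h\le\sum_l|x_l|\le1. \tag{18}$$

Let $\phi=\tau(\omega_i,\omega_j)$. Then $\mathbb E_U\phi=\alpha(\mathbf 1_{i\in U}-\mathbf 1_{j\in U})$. Equations (11) and (12) give $\mathbb E_X[\phi\,v^\top\delta_\omega]=\alpha h$. Applying Cauchy–Schwarz to $h=\sum_U\psi_U\psi_U'(\mathbf 1_{i\in U}-\mathbf 1_{j\in U})$ gives $h^2\le1-\chi_{ij}$.

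The function $|\tau|$ is a metric on $[0,\infty)$. Indeed, it equals $\tanh(\frac12|\log(t/t')|)$ for positive arguments, and it equals one when exactly one argument is zero.

If $U$ contains exactly one of $i,j$, then $\mathbb E_U\phi^2=\alpha$. Otherwise, apply the triangle inequality through an index on the other side of $U$ to get $\mathbb E_U\phi^2\le4\alpha$. So $\mathbb E_X\phi^2\le\alpha(1+3\chi_{ij})\le\alpha(4-3h^2)$.

Finally, $v^\top\overline Mv/L^*\ge2\alpha h-\mathbb E_X\phi^2$. Therefore

$$v^\top\Delta v\le\alpha(1-h)(5+3h)\le8\alpha\sigma .$$

### C.2 Two test matrices

On symmetric matrices with zero diagonal, use the inner product $\langle C,C'\rangle=\sum_{i<j}C_{ij}C'_{ij}$ and its norm. For $i\ne j$, define

$$B_{ij}=z_iu_j+u_iz_j,\qquad \widetilde B_{ij}=H_{ij}(\ell_j-\ell_i).$$

Direct expansion gives

$$\|B\|^2=\sigma,\qquad\langle B,\widetilde B\rangle=\sum_i(u_i^2-z_i^2)\ell_i=\sigma-T_1-T_2. \tag{19}$$

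**Lemma 11 (Geometric relations).** *We have $|T_1-T_2|\le T_3$, $\ 0\le\sigma-\|\widetilde B\|^2\le4T_3$, and $T_1+T_2\le2\sigma$.*

*Proof.* Expansion gives

$$T_1-T_2=\sum_i(u_i^2+z_i^2)\ell_i-1=\sum_{i<j}H_{ij}^2(\ell_i+\ell_j-1).$$

For a volume basis, $\ell_i+\ell_j-1=\Pr(\text{both})-\Pr(\text{neither})$. Its modulus is at most $\chi_{ij}$, which proves the first claim.

For the second claim, set

$$\mu_{ij}=(\ell_i+\ell_j-1)^2,\qquad \nu_{ij}=\sum_{l\ne i,j}(P_{il}^2+P_{jl}^2)=\ell_ic_i+\ell_jc_j-2P_{ij}^2 .$$

Then $\chi_{ij}=\mu_{ij}+\nu_{ij}$ and $1-(\ell_i-\ell_j)^2=\mu_{ij}+2\nu_{ij}+4P_{ij}^2$. Let $\bar\mu,\bar\nu$ be the sums over $i<j$ with weights $H_{ij}^2$. Thus

$$T_3=\bar\mu+\bar\nu,\qquad 1-\|\widetilde B\|^2=\bar\mu+2\bar\nu+4\sum_{i<j}H_{ij}^2P_{ij}^2 .$$

Since $\sum_jH_{ij}P_{ij}=-x_i$, we also have

$$\sum_ix_i^2=2\sum_{i<j}H_{ij}^2P_{ij}^2+E,\qquad E=\sum_{i,j,l\text{ distinct}}(H_{ij}P_{il})(H_{il}P_{ij}).$$

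Cauchy–Schwarz gives $|E|\le\sum_{i,j,l\text{ distinct}}H_{ij}^2P_{il}^2=\bar\nu$. Hence $\sigma-\|\widetilde B\|^2=\bar\mu+2\bar\nu-2E$ lies in $[0,4T_3]$.

The third claim follows from (19) and $\|\widetilde B\|\le\|B\|$. ∎

Lemma 10 gives $F_0(H,C)=\langle B,C\rangle$ and $F_3(H,C)=\langle\widetilde B,C\rangle$ for symmetric $C$. For $C=B$, we have $p_i=z_iv-2x_ia_i$ and $r_j=u_jz-2x_jPe_j$. Substitution gives

$$\big(F_0,F_1,F_2,F_3\big)(H,B)=(\sigma,\ \sigma-T_1,\ \sigma-T_2,\ \sigma-T_1-T_2). \tag{20}$$

For general symmetric $C$, Lemma 10 also gives

$$\begin{aligned}
(F_0-F_1)(H,C)&=\sum_i(z_iv)^\top(\ell_iI_d-a_ia_i^\top)p_i,\\
(F_0-F_2)(H,C)&=\sum_j(u_jz)^\top(c_jP-Pe_je_j^\top P)r_j .
\end{aligned}$$

All the middle matrices are positive semidefinite contractions. By Cauchy–Schwarz, the two sums have modulus at most $\sqrt{2T_1}\,\|C\|$ and $\sqrt{2T_2}\,\|C\|$. Lemma 11 now yields

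$$|F_t(H,C)|\le3\sqrt\sigma\,\|C\|\qquad(t=1,2). \tag{21}$$

### C.3 Testing the remainder

Let $i\ne i'$ lie in $U$ and $j\ne j'$ lie outside $U$. Exchanging $\omega_{i'}$ and $\omega_{j'}$ shows that

$$\mathbb E_U[f(\omega_i,\omega_j)\,\eta(\omega_{i'},\omega_{j'})]=0\qquad\text{for bounded }f. \tag{22}$$

Expand $\|\Phi[\eta,C]\|_\omega^2$ for symmetric $C$. Terms sharing neither index vanish by (22). Terms sharing only $i$ have a common expectation of modulus at most $\gamma$, and so do terms sharing only $j$. Writing $F_t=F_t(C,C)\ge0$, we get

$$\|\Phi[\eta,C]\|_\omega^2\le\gamma\big(F_3+|F_1-F_3|+|F_2-F_3|\big)\le3\gamma\|C\|^2 .$$

The last step follows by checking the four sign choices. It uses $F_3\le\|C\|^2$ and $F_1+F_2\le\|CA\|_F^2+\|PC\|_F^2=2\|C\|^2$, both from Lemma 10.

Put $\kappa_t'=\kappa_t(\tau,\eta)$, so that $\sum_t\kappa'_t=\gamma$. By Lemma 9 and (14),

$$\mathcal N(C):=\langle\mathcal R,\Phi[\eta,C]\rangle_\omega=\sum_{t=0}^3\kappa'_tF_t(H,C).$$

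Expanding $\|\mathcal R-\theta\Phi[\eta,C]\|^2_\omega\ge0$ in (16) gives, for every real $\theta$,

$$v^\top\Delta v\ge\Delta_0+2\theta\,\mathcal N(C)-3\gamma\theta^2\|C\|^2. \tag{23}$$

The map $\tau\mapsto\tau(1-\tau)$ has difference quotients in $[-1,3]$ on $[-1,1]$. The integrands of $\kappa_1$ and $\kappa_2$ are nonnegative. Moreover,

$$\begin{aligned}
(\kappa_1+\kappa_3)(f,g)&=\tfrac12\mathbb E_*(f_{11}-f_{21})(g_{11}-g_{21}),\\
(\kappa_2+\kappa_3)(f,g)&=\tfrac12\mathbb E_*(f_{11}-f_{12})(g_{11}-g_{12}).
\end{aligned}$$

It follows that

$$-\kappa_t\le\kappa'_t\le3\kappa_t,\qquad\kappa'_t+\kappa'_3\le3(\kappa_t+\kappa_3)\qquad(t=1,2). \tag{24}$$

### C.4 Lower bound

We may assume $\gamma,\sigma>0$. By (20),

$$\gamma\sigma-\mathcal N(B)=(\kappa_1'+\kappa_3')T_1+(\kappa_2'+\kappa_3')T_2. \tag{25}$$

*Case 1: $d=1$, or $n=1$, or $\kappa_1+\kappa_2\ge\gamma/18$.* If $d=1$ or $n=1$, then $\kappa_3'=0$, and (25) is at most $3\Delta_0$.

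Otherwise (22) gives $\kappa_0'=0$. Suppose $T_1\le T_2$; the other order is symmetric. By (24) and Lemma 11, the right side of (25) equals

$$\begin{aligned}
&(2\gamma-\kappa_1'-\kappa_2')T_1+(\kappa_2'+\kappa_3')(T_2-T_1)\\
&\qquad\le2\gamma T_1+(\kappa_1+\kappa_2)T_1+3\kappa_2(T_2-T_1)+3\kappa_3T_3\\
&\qquad\le2\gamma T_1+3\Delta_0\le39\Delta_0 .
\end{aligned}$$

So $\mathcal N(B)\ge\gamma\sigma-39\Delta_0$ throughout this case. Taking $C=B$ and $\theta=1/78$ in (23) gives

$$v^\top\Delta v\ge\Big(\frac1{39}-\frac1{2028}\Big)\gamma\sigma\ge\frac{\gamma\sigma}{40}.$$

*Case 2: $d,n\ge2$ and $\kappa_1+\kappa_2<\gamma/18$.* Again $\kappa_0'=0$. By (24), $\gamma\le3(\kappa_1+\kappa_2+\kappa_3)$, and

$$|\kappa_1'|+|\kappa_2'|\le\gamma/6,\qquad\kappa_3'\ge5\gamma/6,\qquad\kappa_3\ge5\gamma/18 .$$

Write $\|\widetilde B\|=\lambda\sqrt\sigma$, with $0\le\lambda\le1$. Lemma 11 and (21) give

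$$\Delta_0\ge\tfrac5{72}(1-\lambda^2)\gamma\sigma,\qquad \mathcal N(\widetilde B)\ge\tfrac16\lambda(5\lambda-3)\gamma\sigma .$$

If $\lambda\le3/5$, the first bound is at least $2\gamma\sigma/45$, which suffices. Otherwise, optimize $\theta$ in (23) with $C=\widetilde B$:

$$\frac{v^\top\Delta v}{\gamma\sigma}\ge\frac{5(1-\lambda^2)}{72}+\frac{(5\lambda-3)^2}{108}=\frac{35\lambda^2-60\lambda+33}{216}\ge\frac7{216}>\frac1{40}.$$

This completes the proof of (6).

### C.5 Optimality and distance to contact

In (17), the ratio $v^\top\Delta v/\sigma$ tends to $\gamma$ as $\epsilon\to0$. For $A=[e_1\cdots e_d]$ and $z=e_m$, we have $\Delta=\alpha I_d$ and $\Sigma_A(z)=I_d$. These examples prove both optimality claims.

For (7), put $f=(u+z)/\sqrt2$ and $g=(u-z)/\sqrt2$. Then $2x_l=f_l^2-g_l^2$. Balanced pairs correspond to $(\pm e_i,\pm e_j)$ under this rotation, so

$$\rho(v)^2=\min_{i\ne j}\,(4-2|f_i|-2|g_j|).$$

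For the indices in (18), $1-\sigma\le x_i-x_j\le(|f_i|+|g_j|)/2$. Thus $\rho(v)^2\le4\sigma$.

Conversely, for any $i\ne j$,

$$1-\sigma\ge2x_i^2+2x_j^2\ge2(x_i-x_j)-1\ge2f_i^2+2g_j^2-3 .$$

Thus $\sigma\le4(2-|f_i|-|g_j|)$, and so $\sigma\le2\rho(v)^2$. Now (7) follows from (6), which completes Theorem 6. ∎

## D The contact classification

*Proof of Theorem 4.* Part (a) follows from (6).

For a flat law, $\Delta$ is a mixture of the deficits $\Delta_s\succeq0$ of ordinary size-$s$ sampling, and $\Delta_m=0$. Its kernel is the intersection of the kernels at the sizes of positive probability.

*Interior sizes.* We use Anonymous (2026, Theorem 3), also proved in Rhee et al. (2026). It states that if there are no coloops and $d<s<m$, then

$$\ker\Delta_s=\ker\sum_i(c_i-z_i^2)a_ia_i^\top .$$

Suppose now that there are $c$ coloops. Each satisfies $z_i=0$ and $Aa_i=e_i$. After permuting rows and rotating columns, $A=I_c\oplus A_0$, where $A_0$ has no coloops.

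Every supported subset contains all the coloops. Its remaining rows form an ordinary size-$(s-c)$ sample from $A_0$, with the same ceiling. The covariance is zero on the first block, so that block has no contact. Applying the cited theorem to $A_0$ gives the space in (b). If $c=d$, that space is $\{0\}$, as required.

*Rank size.* At $s=d$, the ceiling is one and the error on a basis $U$ is $\psi_U'/\psi_U$. Hence

$$v^\top\Delta_dv=\sum_{U:\ \psi_U=0}\big(v^\top\operatorname{adj}(A_U)z_U\big)^2 .$$

The adjugate of a singular $A_U$ is zero unless $A_U$ has rank $d-1$. In that case it is the outer product of nonzero right and left null vectors. So a summand is nonzero exactly when the rows of $A_U$ span a hyperplane $\mathcal H$, $v\notin\mathcal H$, and $z_U\notin\operatorname{range}A_U$.

Such a hyperplane is inconsistent. Conversely, the rows $(a_i,z_i)$ over an inconsistent hyperplane have rank $d$, and any basis among them supplies such a set $U$. This gives the space in (c).

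*Mixtures.* It remains to show that the space in (b) lies in the space in (c). Let $v$ belong to the former, and let $\mathcal H$ be a hyperplane not containing $v=\sum_iu_ia_i$. Then some $a_i\notin\mathcal H$ has $u_i\ne0$, so $z_i^2=c_i>0$.

Equality in Cauchy–Schwarz gives $Pe_i=z_iz$. Hence $z_j=-a_j^\top a_i/z_i$ for all $j\ne i$, and $\mathcal H$ is not inconsistent. ∎

*Proof of Corollary 5.* Suppose $\sigma=0$. Equality throughout (18) forces $x=(e_i-e_j)/2$ and $|u_l|=|z_l|$ for every $l$. So $(u,z)$ is balanced. Since $\ell_i\le1-z_i^2=u_i^2$, we have $a_i=u_iv$, and likewise $a_j=u_jv$. All other rows are orthogonal to $v$. Thus $i,j$ are critical twins, and $z$ has the stated form.

Conversely, for critical twins and this residual, $\Sigma_A(z)=I_d-2a_ia_i^\top$. This is the singular Gram matrix left after deleting both rows, and its kernel is $\mathbb Ra_i$.

Finally, $\operatorname{tr}(\Xi\Delta)=0$ exactly when $\operatorname{range}\Xi\subseteq\ker\Delta$. ∎

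## E The sharp leave-one-out factor

Put $r=n-1$ and $J=P-zz^\top=YY^\top$, where $Y$ has $r$ orthonormal columns and rows $Y_i^\top$. Write $D=v^\top D_{\rm LOO}v=\sum_iu_i^2J_{ii}/c_i$. For an omitted set $O=S^c$, let $P_O$ and $J_O$ be the principal submatrices.

### E.1 An omitted-set inequality

This step is a direct form of the residual augmentation in Anonymous (2026). Let $A'$ be $A$ times an orthonormal basis of $v^\perp$. For a supported $S$, let $K_S=A_S^\top A_S$. Let $\delta_S$ and $L_S$ be the fit and loss of $z_S$ on $A_S$.

Let $\bar u,\bar z$ be the components of $u_S,z_S$ orthogonal to the columns of $A_S'$. Then

$$v^\top\delta_S=\frac{\bar u^\top\bar z}{\|\bar u\|^2},\qquad v^\top K_S^{-1}v=\frac1{\|\bar u\|^2},\qquad L_S=\|\bar z\|^2-\frac{(\bar u^\top\bar z)^2}{\|\bar u\|^2}.$$

So the Gram determinant of $[A'\ z]_S$ equals $\det K_S\,[(v^\top\delta_S)^2+L_S\,v^\top K_S^{-1}v]$. Over all $s$-sets, these Gram determinants sum to $\binom nk$.

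Also $\det(K_S)L_S=\det J_O$, and $\sum_O\det J_O=\binom{n-1}k$. Unsupported sets have $\det J_O=0$. The Woodbury identity gives $v^\top K_S^{-1}v=1+u_O^\top P_O^{-1}u_O$. Dropping the unsupported Gram determinants yields

$$\binom nk\,v^\top\Delta v\ \ge\sum_{|O|=k,\ \det J_O>0}\det(J_O)\,u_O^\top P_O^{-1}u_O . \tag{26}$$

Equality holds if $[A'\ z]_S$ is rank deficient for every unsupported $S$.

### E.2 Proof of the bound

Let $g_i=u_i/c_i$. For every real $\theta$,

$$u_O^\top P_O^{-1}u_O\ge2\theta\,g_O^\top u_O-\theta^2g_O^\top P_Og_O .$$

Under the weights $\det J_O$, the sets containing $i$ have total mass $\binom{r-1}{k-1}J_{ii}$. For $k\ge2$, those containing distinct $i,j$ have mass $\binom{r-2}{k-2}(J_{ii}J_{jj}-J_{ij}^2)$. Both follow by taking a Schur complement of the projection $J$. So the right side of (26) is at least

$$\binom{r-1}{k-1}\Big[(2\theta-\theta^2)D-\theta^2\,\frac{k-1}{r-1}\,\Gamma\Big],\qquad \Gamma=\sum_{i,j}g_ig_jP_{ij}(J_{ii}J_{jj}-J_{ij}^2). \tag{27}$$

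The last term is absent when $k=1$. We claim that $\Gamma\le(r-1)D/n$.

Define a symmetric matrix, a symmetric tensor, and their traces:

$$\mathcal M=\sum_ig_iz_iY_iY_i^\top,\qquad\mathcal T=\sum_ig_iY_i^{\otimes3},\qquad\mu=\sum_ig_iJ_{ii}z_i,\qquad\nu=\sum_ig_iJ_{ii}Y_i .$$

Since $P_{ij}=z_iz_j+Y_i^\top Y_j$, we have $\Gamma=\mu^2-\|\mathcal M\|_F^2+\|\nu\|^2-\|\mathcal T\|_F^2$.

Cauchy–Schwarz gives $\|\mathcal M\|_F^2\ge\mu^2/r$. The tensor with entries $\mathbf 1_{a=b}\nu_c+\mathbf 1_{a=c}\nu_b+\mathbf 1_{b=c}\nu_a$ has squared norm $3(r+2)\|\nu\|^2$, and its inner product with $\mathcal T$ is $3\|\nu\|^2$. Hence $\|\mathcal T\|_F^2\ge3\|\nu\|^2/(r+2)$. It follows that

$$\Gamma\le\frac{r-1}r\mu^2+\frac{r-1}{r+2}\|\nu\|^2\le\frac{r-1}n\,Q,\qquad Q:=\frac nr\mu^2+\|\nu\|^2 .$$

Now put $b=(n\mu/r)z+Y\nu$. Since $\sum_ic_i=n$, Cauchy–Schwarz gives $\sum_iz_i^2b_i^2/c_i\ge(z^\top b)^2/n$. Therefore

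$$\sum_i\frac{J_{ii}}{c_i}b_i^2\le\|b\|^2-\frac{(z^\top b)^2}n=Q .$$

Also $Q=\sum_i(J_{ii}/c_i)u_ib_i\le\sqrt{DQ}$. So $Q\le D$, which proves the claim.

Take $\theta=n/(n+k-1)$ in (27). The bracket is then at least $\theta D$. Since $\binom{r-1}{k-1}\big/\binom nk=\alpha(n-k)/(n-1)$, this proves (8).

### E.3 Sharpness

The condition $m\le2d+1$ is equivalent to $m\ge2r+1$. Let $Y$ have columns $(e_{2l-1}+e_{2l})/\sqrt2$ for $l\le r$. Let $f=\sum_{l\le r}(e_{2l-1}-e_{2l})/\sqrt{2r}$, and let $f'$ be the constant unit vector on the other $m-2r$ rows. For $0<\vartheta<\pi/2$, set

$$z=f\cos\vartheta+f'\sin\vartheta,\qquad u=f\sin\vartheta-f'\cos\vartheta,\qquad \zeta=\cos^2\vartheta/r .$$

Let $A$ be an orthonormal basis of the orthogonal complement of the columns of $[z\ Y]$, and let $v=A^\top u$. No row of $[z\ Y]$ is zero, so $A$ has no coloops.

First we check equality in (26). If $S$ is unsupported, the rows of $[z\ Y]_O$ are dependent. Then $O$ contains a complete pair $\{2l-1,2l\}$ or an unpaired row. In either case the row span of $[z\ Y]_O$ contains $(1,0,\dots,0)$, so $\operatorname{rank}Y_O\le k-2$.

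Hence some nonzero vector supported on $O$ is orthogonal to $u$ and to the columns of $Y$. It lies in the range of $[A'\ z]$, so $[A'\ z]_S$ is rank deficient.

Next, $\det J_O>0$ exactly when $O$ takes one row from each of $k$ different pairs. There are $2^k\binom rk$ such sets, each with $\det J_O=2^{-k}$. For a sign vector $\varepsilon\in\{\pm1\}^k$,

$$P_O=\tfrac12(I_k+\zeta\varepsilon\varepsilon^\top),\qquad u_O=\frac{\sin\vartheta}{\sqrt{2r}}\,\varepsilon,\qquad u_O^\top P_O^{-1}u_O=\frac{k\sin^2\vartheta}{r(1+k\zeta)} .$$

Since $D=\sin^2\vartheta/(1+\zeta)$, we obtain

$$\frac{v^\top\Delta v}{\alpha D}=\frac{n-k}{n-1}\cdot\frac{1+\zeta}{1+k\zeta}\ \longrightarrow\ b_s^*\qquad(\vartheta\to0).$$

This completes the proof of Theorem 7. ∎

## F Evaluation of the samplers

Suppose each of $s$ independent draws selects each row with probability $q_0\le1/m$, and selects nothing otherwise. Under $\mathbb P_*$, the counts are the indicator of $\{1,\dots,d\}$ plus the counts $N'$ of $s-d$ such draws. By symmetry,

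$$\alpha=\mathbb E\,\frac{1+N_1'-N'_{d+1}}{1+N_1'+N'_{d+1}}=\mathbb E\,\frac1{1+\operatorname{Bin}(s-d,2q_0)}=\frac{1-(1-2q_0)^{s-d+1}}{2q_0(s-d+1)} . \tag{28}$$

Taking $q_0=1/m$ gives the second row of the table. Unequal nonzero counts on more than $d$ rows are possible exactly when $s\ge d+2$.

For Poisson weights, the binomial variable in (28) is replaced by a Poisson variable of mean $2\lambda$. For gamma weights, $(1+\tau_*)/2$ has the $\operatorname{Beta}(a+1,a)$ law. These give the last two rows.

*Proof of Corollary 8.* Rescale the weights to $\omega_i=q_0N_i/q_i$. Given $N$, draw independent $\omega_i'\sim\operatorname{Bin}(N_i,q_0/q_i)$. Then $\omega'$ has the exchangeable law in (28), and $\mathbb E[\omega_i'\mid N]=\omega_i$. In particular, $\mathbb E\omega_U=\mathbb E\omega'_U=Z$ for every $d$-set $U$.

By (10), the two directional variances are $L^*\mathbb E\varphi(\omega)/Z$ and $L^*\mathbb E\varphi(\omega')/Z$, where

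$$\varphi(\omega)=\det(K_\omega)(v^\top\delta_\omega)^2=\sup_{t\in\mathbb R}\sum_U\omega_U\big(2t\psi_U\psi_U'-t^2\psi_U^2\big).$$

This function is convex in each coordinate separately. Conditional Jensen, applied one coordinate at a time, gives $\mathbb E\varphi(\omega)\le\mathbb E\varphi(\omega')$. Theorem 1 and (28) prove the bound.

If $q_1=q_2=q_0$, use the design of Appendix B with $\epsilon=0$. Then $\omega'_1=\omega_1$ and $\omega_2'=\omega_2$, and $\varphi$ is affine in each remaining coordinate. Both inequalities are equalities. ∎
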